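# A Sharp Delay Threshold for the Implicit Bias of Asynchronous Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how stale gradients can be before gradient descent (GD) loses its max-margin bias on separable logistic regression. In dimension $d\ge2$, the critical delay at iteration $t$ is of order $t/\ln^{d-2}t$. Under delays of smaller order, the iterates stay within a bounded distance of undelayed GD. This holds for every separable dataset, initial point and constant step size, and it allows mini-batches and adversarial per-example delays. Conversely, for every $c>0$ there is a dataset of $d$ points on which delays below $ct/\ln^{d-2}t$ make almost all iterates misclassify a training point. In particular, sublinear delays are always harmless in the plane, but they can prevent learning in three dimensions.

## 1 Introduction

Distributed training often updates a model with gradients computed at earlier iterates. Asynchronous workers return their results late (Bertsekas & Tsitsiklis, 1989), and aggregated methods reuse a device's last gradient until the device responds again (Blatt et al., 2007; Gu et al., 2021). Most theory for these methods concerns the objective value. It compensates for large delays by shrinking the step size or discarding gradients (Zhou et al., 2018; Arjevani et al., 2020; Cohen et al., 2021).

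When many models fit the data, we also need to know which one is learned. On separable data, undelayed GD converges in direction to the max-margin classifier (Soudry et al., 2018). We ask how fast the delays may grow before this fails. To our knowledge, no implicit-bias theorem for this problem allows unbounded delays. Appendix A reviews the neighboring results.

Giladi et al. (2020) raised the question of how asynchrony affects the selected solution. They linearize delayed GD at a minimizer and find that stability requires the product of step size, curvature and delay to be bounded. Separable logistic regression has no minimizer, so their analysis does not apply to it. Their criterion does suggest an answer: the curvature along the GD path is $O(1/t)$, so every delay $o(t)$ ought to be safe.

We show that the true threshold in $\mathbb R^d$ is $t/\ln^{d-2}t$. Two consequences stand out:

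- Delays such as $t^{0.99}$ are safe on every separable dataset, with no reduction of the step size.
- The stability prediction fails when $d\ge3$. Oscillations at different scales can keep restarting one another, so the iterates never reach the region where the curvature is small.

### 1.1 Summary of Contributions

- Section 3 treats delays below the threshold. Delayed GD stays at a bounded distance from undelayed GD, and hence has the same limit direction and loss rate (Theorem 3.1). A bounded pool of workers needs no delay condition at all (Corollary 3.2). Small steps from the origin tolerate linear delays (Proposition 3.3).
- Section 4 gives a matching counterexample in every dimension, already for full-batch gradients (Theorem 4.1). Together, the two theorems identify the threshold (Corollary 4.2).

## 2 Problem Setup

**Notation.** We write $[p:q]$ for the integers from $p$ to $q$, and $\|\cdot\|$ for the Euclidean norm. The vectors $e_i$ are the standard basis, and $\mathbf 1$ is the all-ones vector.

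### 2.1 Linear Binary Classification

We absorb the labels into the inputs $x_1,\dots,x_n\in\mathbb R^d$ and normalize so that $\|x_i\|\le1$. The training loss and its gradient are

$$\mathcal L(w)=\sum_{i=1}^n\ln\big(1+e^{-\langle x_i,w\rangle}\big),\qquad -\nabla\mathcal L(w)=\sum_{i=1}^n g(\langle x_i,w\rangle)\,x_i,\qquad g(z)=\frac1{1+e^z}.$$

The function $g$ is decreasing, $\ln g$ is 1-Lipschitz, and

$$\tfrac12\min\{1,e^{-z}\}\le g(z)\le\min\{1,e^{-z}\}.\tag{1}$$

### 2.2 Algorithm: Delayed Gradient Descent

Given step sizes $\eta_{t,i}\ge0$ and delays $\tau_{t,i}\in[0:t]$, **delayed GD** is the recursion

$$w_{t+1}=w_t+\sum_{i=1}^n\eta_{t,i}\,g\big(\langle x_i,w_{t-\tau_{t,i}}\rangle\big)\,x_i.\tag{2}$$

We say that step $t$ *reads* the iterates $w_{t-\tau_{t,i}}$, and we put $\tau_t=\max_i\tau_{t,i}$. Mini-batches correspond to setting some $\eta_{t,i}$ to zero. In an aggregated method, $\tau_{t,i}$ is the age of a stored gradient. A common step size and delay give

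$$w_{t+1}=w_t-\eta\nabla\mathcal L(w_{t-\tau_t}).\tag{3}$$

Our statements are pathwise, so the delays may depend on the iterates and on the sampled batches.

## 3 Delays Below the Threshold

### 3.1 Definitions and Assumptions

**Assumption 3.1 (Separability).** Some $w$ satisfies $\langle x_i,w\rangle>0$ for all $i$.

The **max-margin solution** $\hat w$ minimizes $\|w\|$ subject to $\langle x_i,w\rangle\ge1$ for all $i$. Put $\gamma=1/\|\hat w\|\le1$ and $u=\gamma\hat w$. Then $\|u\|=1$ and $\langle u,x_i\rangle\ge\gamma$. Let $r=\max\{2,\operatorname{rank}(x_1,\dots,x_n)\}$.

**Assumption 3.2 (Regular Exposure).** There are $\eta>0$, $\kappa\in(0,1]$ and $\alpha<1$ such that

$$\kappa\eta\ell\le\sum_{t=T}^{T+\ell-1}\eta_{t,i}\le\eta\ell$$

for all $i$, all sufficiently large $T$, and all integers $\ell\in[T^\alpha,T]$.

For any constant step size, full batches satisfy this with $\kappa=1$. Cyclic and reshuffled batches satisfy it with $\kappa=1/4$ and $\alpha=1/2$. So does uniform i.i.d. sampling, almost surely, by Hoeffding's inequality and the Borel–Cantelli lemma.

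Our **reference trajectory** is undelayed GD with $\bar w_0=0$ and $\bar w_{t+1}=\bar w_t-\frac1n\nabla\mathcal L(\bar w_t)$. Soudry et al. (2018, Theorems 3 and 5) prove that, on every separable dataset,

$$\mathcal L(\bar w_t)=O(1/t),\qquad \bar w_t=\hat w\ln t+O(\ln\ln t).\tag{4}$$

They also prove that the last remainder is bounded for almost every dataset.

### 3.2 Asymptotic Results: Tracking and Implicit Bias

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, there is $c>0$, depending only on the dataset and $\kappa$, with the following property. If*

$$\tau_t\le\frac{c\,t}{\ln^{r-2}t}\quad\text{for all sufficiently large }t,$$

*then delayed GD from any initial point satisfies:*

1. *Tracking: $\sup_t\|w_t-\bar w_t\|<\infty$.*
2. *Loss convergence: $\mathcal L(w_t)=O(1/t)$.*
3. *Implicit bias: $w_t=\hat w\ln t+O(\ln\ln t)$, with a bounded remainder for almost every dataset.*

We prove this in Appendix C.1. The constant $c$ does not depend on the step size, the initial point or any finite part of the delay sequence. Part 1 requires no condition on the support vectors. Thus, even when undelayed GD has an unbounded second-order term, delayed GD reproduces that term.

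### 3.3 Two Settings That Tolerate Larger Delays

Recursion (2) allows an old gradient to be applied many times. Suppose instead that iteration $t$ launches one job, which computes $\delta_t=\sum_i\eta_{t,i}\,g(\langle x_i,w_t\rangle)x_i$ and is applied at most once. If $P_t\subseteq[0:t-1]$ is the set of unfinished jobs, then

$$w_t=w_0+\sum_{s<t,\ s\notin P_t}\delta_s.$$

**Corollary 3.2 (Bounded Worker Pool).** *Suppose Assumptions 3.1 and 3.2 hold, the step sizes are bounded, and $\sup_t|P_t|<\infty$. Then the conclusions of Theorem 3.1 hold, however long the jobs take.*

The logarithmic factor also disappears for a run that is stable from its first step.

**Proposition 3.3 (Small Steps from the Origin).** *Under Assumption 3.1, there is $c=c(n,\gamma)>0$ such that the conclusions of Theorem 3.1 hold whenever $w_0=0$, $\eta_{t,i}=\eta\in(0,c^2]$, and $\tau_t\le c(t+1/\eta)$ for all $t$.*

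Both proofs are in Appendix C.2.

## 4 Beyond the Threshold

The logarithmic factor in Theorem 3.1 is the cost of recovering from an arbitrary start. We now show that this cost is necessary.

**Theorem 4.1.** *Fix $d\ge2$ and $c>0$. There are $d$ linearly independent, hence separable, points in the unit ball of $\mathbb R^d$ with the following property. For every $\eta>0$, some run of (3) satisfies*

$$\langle x_1,w_t\rangle\le-\frac{t^{1/(2d)}}{8d}$$

*for all but $O(\sqrt T\ln^{d-2}T)$ of the iterations $t\le T$. The run can be chosen in either of two ways:*

- *(a) from a suitable initial point, with $\tau_t\le ct/\ln^{d-2}t$ for all $t\ge2$;*
- *(b) from $w_0=0$, with $\tau_t\le ct/\ln^{d-2}t$ for all sufficiently large $t$.*

Appendix D contains the construction. In these runs the loss tends to infinity along a set of iterations of density one. For $d=3$, this happens with delays of order $t/\ln t$.

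Call a function $f\ge0$ **safe in dimension $d$** if $w_t/\|w_t\|\to u$ for every run of (2) in $\mathbb R^d$ that satisfies Assumptions 3.1 and 3.2 and has $\tau_t\le f(t)$ for all large $t$. Since $r\le d$, the two theorems give the following.

**Corollary 4.2.** *Let $d\ge2$, and suppose $f(t)\ln^{d-2}(t)/t$ has a limit in $[0,\infty]$. Then $f$ is safe in dimension $d$ if and only if that limit is zero.*

## 5 Conclusion

For separable logistic regression in $\mathbb R^d$, the max-margin bias survives all delays $o(t/\ln^{d-2}t)$, and this order is optimal. Below the threshold, staleness changes the entire trajectory by only a bounded amount.

**Future Works.** Our guarantees are asymptotic, and the constant $c$ from our proof is at most exponentially small in $n/\gamma^2$. Its optimal size remains to be found. The counterexample uses adversarial delays, so random delays may have a larger threshold. We also leave the multiclass case open.

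## A Other Related Works

**Optimization with Delays.** Arjevani et al. (2020) give tight rates for quadratics under a fixed delay. Zhou et al. (2018) allow polynomially growing delays, using vanishing step sizes. Cohen et al. (2021) discard overly stale gradients, and Mishchenko et al. (2022) obtain rates governed by the number of workers. None of these results identifies the direction of diverging iterates. Corollary 3.2 uses the virtual iterates of Mania et al. (2017) and Mishchenko et al. (2022).

**Implicit Bias without Delays.** Nacson et al. (2019) treat SGD, and Jung et al. (2025) treat several consecutive steps per task. Both assume small steps and non-degenerate data. We use their technique of viewing a block of partial updates as one perturbed full-batch step, with separability ruling out cancellation (see Lemmas E.1 and E.2 of Jung et al.). Inequality (5) below is a multiplicative form of this comparison. Wu et al. (2023) allow any constant step size for full batches. Baek et al. (2025) obtain the max-margin direction for sample weights bounded above and below, given loss convergence. Stale gradients act as such weights only after the run has stabilized, and proving that it stabilizes is our main task.

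**Unstable Phases.** The closest technical work studies how long undelayed GD with a large step size remains unstable (Wu et al., 2024; Crawshaw & Liu, 2026; Gong & Li, 2026; Wen et al., 2026). The idea of counting time intervals to get a rank-dependent power of a logarithm belongs to this line of work. Our induction on rank and our multiscale example are counterparts of its upper and lower bounds. Without delays the unstable phase always ends. Here the possible overshoot grows with time, an adversary steers the updates, and the phase may last forever.

**Classical Tools.** Lemma C.1 adapts the argument of Novikoff (1962). The Lyapunov function in Lemma C.4 is of the kind used for polyhedral Skorokhod maps (Dupuis & Ishii, 1991; Krejčí & Vladimirov, 2001). That lemma is also related to the perceptron cycling theorem (Block & Levin, 1970).

## B Proof Sketches

**Theorem 3.1.** We divide time into windows slightly longer than the delay. After the iterate moves very little for two consecutive windows, it never moves much in a window again. The main step is to count the windows before this happens.

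Suppose the examples driving the motion on a time interval span a subspace $U$. Then the projection of the iterate onto $U$ is near one of finitely many vertices, at a distance comparable to the largest move in the interval. Separability forces steady progress past each vertex. Hence each pair of a vertex and a dyadic scale occurs only $O(1)$ times. Induction on $\dim U$ bounds the unstable phase by $O(\ln^{r-1}t)$ windows, whereas the delay condition supplies $\Omega(c^{-1}\ln^{r-1}t)$ windows.

**Theorem 4.1.** Reading a point with large positive margins almost freezes the iterate. Reading a point that badly misclassifies only $x_i$ pushes the iterate along $x_i$. With these operations we make $d-2$ of the margins behave like the digits of a counter in base $\Theta(\ln t)$. Running through the counter takes $\Theta(\ln^{d-2}t)$ rounds and increases the norm only by a factor close to one. No step reads an iterate from before its own round.

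## C Proofs for Section 3: Delays Below the Threshold

Define

$$D_0=1+\ln\frac2\kappa,\qquad D_1=D_0+\frac{12(1+D_0+n)}{\gamma^2},\qquad \varepsilon=\frac{e^{-D_1-1}}{2n}.$$

Throughout, $c\le\gamma^2\varepsilon/36$. Given times $t_0\le t_1<t_2<\cdots$, **window $k$** consists of the steps $t_k\le t<t_{k+1}$. Put $\ell_k=t_{k+1}-t_k$ and $E_k=\eta\ell_k$. We will choose the times so that, for $k\ge1$:

- **(W1)** Steps in window $k$ read only iterates $w_s$ with $s\ge t_{k-1}$.
- **(W2)** For each $i$, the sum of $\eta_{t,i}$ over window $k$ lies in $[\kappa E_k,E_k]$. Also $\kappa E_k>2\varepsilon$.
- **(W3)** $1\le E_{k+1}/E_k\le1+3c$, and $E_k\to\infty$.

Let $v_k=w_{t_k}$. Let $a_{k,i}\ge0$ be the total coefficient of $x_i$ added in window $k$, so that $v_{k+1}=v_k+\sum_ia_{k,i}x_i$. We call these coefficients *masses*, and set

$$m_k=\sum_ia_{k,i},\qquad M_k=m_{k-1}+m_k,\qquad b_k=\ln\frac{E_k}\varepsilon,\qquad y_{k,i}=\langle x_i,v_k\rangle-b_k.$$

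For $k\ge1$ we have $b_k>0$ and $0\le b_{k+1}-b_k\le3c$. Every iterate read in window $k$ is within $M_k$ of $v_k$. Therefore (1) and (W2) give

$$\frac\kappa2\min\{E_k,\ \varepsilon e^{-y_{k,i}-M_k}\}\le a_{k,i}\le\min\{E_k,\ \varepsilon e^{-y_{k,i}+M_k}\}.\tag{5}$$

A window $k\ge1$ is **active** if $M_k\ge\varepsilon$, and **quiet** otherwise. An interval of windows is active if all its windows are active.

### C.1 Tracking Analysis (Proof of Theorem 3.1)

Choose

$$\ell_k=\big\lceil 2c\,t_k/\ln^{r-2}t_k\big\rceil.\tag{6}$$

For sufficiently large $t_0$, Assumption 3.2 gives (W2). Condition (W3) holds because $\ell_k$ is nondecreasing and unbounded, with $\ell_{k+1}/\ell_k\le1+2c+o(1)$. For (W1), put $h=c/\ln^{r-2}t_{k-1}\le1/2$. For $t\ge t_k$,

$$t-\tau_t\ge(1-h)t_k\ge(1-h)(1+2h)t_{k-1}\ge t_{k-1}.$$

The mean value theorem gives $\ln^{r-1}t_{k+1}-\ln^{r-1}t_k\le3cr$ when $t_0$ is large. Hence

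$$\ln^{r-1}t_K\le\ln^{r-1}t_0+3crK.\tag{7}$$

We use four lemmas. Only Lemma C.3 depends on the particular choice (6).

**Lemma C.1.** *Let $1\le p\le q$ and $G=\sum_{k=p}^qm_k$. Suppose $M_k\le R$ on $[p:q]$, and $y_{p,i}\ge-D$ for all $i$, where $D\ge0$. Then*

$$\gamma^2G^2\le\big(3R+2D+2(b_q-b_p)\big)G+n\varepsilon(q-p+1).\tag{8}$$

*If $[p:q]$ is active, then for all $i$ and all $k,k'\in[p:q+1]$,*

$$|y_{k,i}-y_{k',i}|\le12(R+D+n)/\gamma^2.\tag{9}$$

**Lemma C.2.** *If $m_{p-1}\le1/2$ and $y_{p,i}\ge-D_0$ for all $i$, then $m_k\le1/2$ for all $k\ge p$. The hypothesis holds whenever window $p-1$ is quiet.*

**Lemma C.3.** *There are $c_0,C_\star>0$, depending only on the dataset and $\kappa$, such that the following holds for $c\le c_0$ and the windows (6). For each run there is $k_0$ such that, for all large $K$, every active interval in $[k_0:K]$ has at most $C_\star\ln^{r-1}t_K$ windows.*

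**Lemma C.4.** *Suppose two runs on the same dataset satisfy (W1)–(W3) with the same times $t_k$, possibly with different $\eta$. If both have $m_k\le1/2$ for all large $k$, then the distance between them is bounded.*

Take $c\le\min\{c_0,1/(6rC_\star)\}$. If every window from $k_0$ onward were active, Lemma C.3 and (7) would give

$$K-k_0\le C_\star\ln^{r-1}t_0+K/2$$

for all large $K$, which is impossible. So some window is quiet, and Lemma C.2 gives $m_k\le1/2$ for all large $k$.

The reference trajectory also satisfies the hypotheses of the theorem, with the same $\kappa$ and $c$. Taking $t_0$ large enough for both runs, we obtain part 1 from Lemma C.4. Parts 2 and 3 follow from (4) and the inequality $\mathcal L(w)\le e^{\|w-w'\|}\mathcal L(w')$. ∎

#### C.1.1 Proof of Lemma C.1

By (5) and $se^{-s}\le1/2$, we have $a_{k,i}(y_{k,i}-M_k)\le\varepsilon/2$. Consequently, for $k\in[p:q]$,

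$$\begin{aligned}\|v_{k+1}-v_p\|^2-\|v_k-v_p\|^2&\le m_k^2+2\sum_ia_{k,i}\,(y_{k,i}-y_{p,i}+b_k-b_p)\\&\le\big(3R+2D+2(b_q-b_p)\big)m_k+n\varepsilon.\end{aligned}$$

Summing over $k$ and using $\|v_{q+1}-v_p\|\ge\langle u,v_{q+1}-v_p\rangle\ge\gamma G$ proves (8).

Now suppose the interval is active, and let $N=q-p+1$. Then $\varepsilon N\le\sum_{k=p}^qM_k\le R+2G$. We claim that

$$G\le\bar G:=6(R+D+n)/\gamma^2.$$

This is clear if $G<R$. Otherwise $\varepsilon N\le3G$, so $2(b_q-b_p)\le6cN\le\gamma^2G/2$. Then (8) gives $\gamma^2G/2\le3R+2D+3n$, which proves the claim.

Finally, $b_{q+1}-b_p\le3cN\le9c\bar G/\varepsilon\le\bar G$. Each $y_{k,i}$ therefore varies by at most $2\bar G$ on $[p:q+1]$. ∎

#### C.1.2 Proof of Lemma C.2

Suppose window $p-1$ is quiet. Then $a_{p-1,i}<\varepsilon<\kappa E_{p-1}/2$, so (5) gives $y_{p-1,i}\ge-\varepsilon-\ln(2/\kappa)$. Hence

$$y_{p,i}\ge-\ln(2/\kappa)-2\varepsilon-3c\ge-D_0.$$

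Also $m_{p-1}<\varepsilon\le1/2$. This proves the second assertion.

For the first, fix $k\ge p$ and assume inductively that $m_l\le1/2$ for $p-1\le l<k$. Let $p'\in[p:k]$ be the smallest index for which $[p':k-1]$ is active or empty. Either $p'=p$ or window $p'-1$ is quiet. In both cases $y_{p',i}\ge-D_0$ for all $i$. Applying (9) with $R=1$ when $p'<k$, we obtain $y_{k,i}\ge-D_1$.

We now induct over the steps $t$ of window $k$. Suppose the mass added in this window before step $t$ is at most $1/2$. Then every iterate read in the window, up to and including step $t$, is within $1/2$ of $v_k$. The mass added through step $t$ is therefore at most

$$\sum_iE_k\,e^{-\langle x_i,v_k\rangle+1/2}\le n\varepsilon e^{D_1+1/2}\le\tfrac12.$$

Thus $m_k\le1/2$. ∎

#### C.1.3 Proof of Lemma C.3

Let $B$ index a nonempty linearly independent set of examples. Write the orthogonal projection of $u$ onto their span as $u_B=\sum_{i\in B}\beta_i^Bx_i$. Define

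$$\Lambda=\max_B\|\beta^B\|_1,\qquad N_0=\Big\lceil\frac{27n}{\kappa\gamma^4}\Big\rceil,\qquad \omega=\min\Big\{\frac{\gamma\varepsilon}{16},\frac1{N_0+1}\Big\},\qquad c_0=\min\Big\{\frac{\gamma^2\varepsilon}{36},\frac{\gamma\varepsilon}{24\Lambda}\Big\}.$$

Below, $C$ denotes constants that depend only on the dataset and $\kappa$. They do not depend on $c\le c_0$, on $\eta$, or on the run.

Example $i$ is **live** in window $k$ if $a_{k,i}\ge\omega/n$. The other examples have total mass at most $\omega$ in that window. The **rank** of an interval is the dimension spanned by the examples that are live in at least one of its windows.

**Step 1: bounds on the margins.** Apply (8) with $p=1$, a fixed $D$, a large $q$, and $R=2nE_q$. By (6), $b_q=o(E_q)$ and $q\le t_q=o(E_q^2)$. Thus $G\le(6n/\gamma^2+o(1))E_q$. Hence there is $k_0$ such that

$$\langle x_i,v_k\rangle\ge y_{k,i}\ge-7nE_k/\gamma^2\qquad(k\ge k_0).\tag{10}$$

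From now on, all windows considered are active and have index at least $k_0$.

The lower bound in (5) implies that either $M_k\ge\kappa E_k/2$ or $y_{k,i}\ge-M_k-\ln(2M_k/(\kappa\varepsilon))$. Using (10) in the first case, we get $y_{k,i}\ge-CM_k$ for every $i$. If $i$ is live, the upper bound in (5) also gives $y_{k,i}\le M_k+\ln(n\varepsilon/\omega)\le CM_k$.

Let $I$ be an active interval and $R=\max_{l\in I}M_l\ge\varepsilon$. We can apply (9) with $D=CR$ to obtain

$$|y_{k,i}|\le CR\quad\text{for every }k\in I\text{ and every }i\text{ that is live somewhere in }I.\tag{11}$$

**Step 2: a potential.** Put

$$\Phi_k^B=\sum_{i\in B}\beta_i^By_{k,i}=\langle u_B,v_k\rangle-b_k\sum_{i\in B}\beta_i^B.$$

Let $k<k'$, and suppose that $[k:k']$ is active and all its live examples lie in the span of $B$. A live $x_j$ satisfies $\langle u_B,x_j\rangle=\langle u,x_j\rangle\ge\gamma$. Every other $x_j$ satisfies $\langle u_B,x_j\rangle\ge-1$. So, for $l\in[k:k'-1]$,

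$$\Phi_{l+1}^B-\Phi_l^B\ge\gamma m_l-2\omega-3c\Lambda\ge\gamma m_l-\gamma\varepsilon/4.$$

Write $S=\sum_{k<l<k'}M_l$. Then $\sum_{l=k}^{k'-1}m_l\ge S/2$ and $\varepsilon(k'-k)\le S+\varepsilon$. Summing over $l$ gives

$$\sum_{k<l<k'}M_l\le\varepsilon+\frac4\gamma\big(\Phi_{k'}^B-\Phi_k^B\big).\tag{12}$$

**Step 3: rank at most one.** We show that an active interval $[p:q]$ of rank at most one has length at most $C$. Put $p'=p+N_0+1$. We may assume $q\ge p'+3$.

Since $M_q\ge\varepsilon>2\omega$, some example $i$ is live in a window $k+1\in\{q-1,q\}$. All live examples of the interval lie on the line spanned by $x_i$. By separability, the examples on this line are positive multiples of $x_i$, so their updates increase its margin. The examples off the line have mass at most $\omega$ per window.

It follows that every margin of $x_i$ read in window $k+1$ is at least $\langle x_i,v_k\rangle-2\omega$. Therefore

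$$\omega/n\le a_{k+1,i}\le\varepsilon e^{3c+2\omega-y_{k,i}},$$

and so $y_{k,i}\le C$.

Next we bound $y_{p',i}$ from below. For $t_p\le t\le t_{p'}$, let $z_t$ be $\langle x_i,v_p\rangle$ plus the contribution to this margin of the examples on the line during the steps $t_p,\dots,t-1$. The sequence $z_t$ is nondecreasing, and

$$|z_t-\langle x_i,w_t\rangle|\le(N_0+1)\omega\le1.$$

For $t_{p+1}\le t<t_{p'}$, (W1) shows that the margin read for $x_i$ is at most $z_t+1$. Since $\|x_i\|\ge\gamma$,

$$z_{t+1}-z_t\ge\gamma^2\eta_{t,i}\,g(z_t)/e.$$

The function $\Psi(z)=z+e^z$ is convex with $\Psi'=1/g$. Hence $\Psi(z_{t+1})-\Psi(z_t)\ge\gamma^2\eta_{t,i}/e$. Summing over these $N_0$ windows and using (10),

$$\Psi(z_{t_{p'}})\ge-\frac{7nE_p}{\gamma^2}+\frac{\gamma^2\kappa N_0E_p}{e}\ge2E_p.$$

As $\Psi(z)\le2e^z$, we have $z_{t_{p'}}\ge\ln E_p$. Thus $y_{p',i}\ge\ln\varepsilon-1-3c(N_0+1)\ge-C$.

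Apply (12) on $[p':k]$ with $B=\{i\}$, for which $0<\beta_i^B\le\Lambda$. It gives $\varepsilon(k-p'-1)\le C$. Since $k\ge q-2$, we conclude that $q-p\le C$.

**Step 4: induction on the rank.** Fix a large $K$. Let $F(s)$ be the largest length of an active interval in $[k_0:K]$ of rank at most $s$. Step 3 gives $F(1)\le C$.

On such intervals $\varepsilon\le M_k\le2nE_K\le2n\eta t_K$. For large $K$, these values fall into at most $J=2\ln t_K$ dyadic ranges $[2^j\varepsilon,2^{j+1}\varepsilon)$.

Let $I$ be an active interval of rank $s\ge2$, and let $U$ be the span of its live examples. Repeatedly remove from $I$ its shortest prefix of rank $s$. This produces pieces $I_1,\dots,I_N$ and a possibly empty remainder of smaller rank. By minimality,

$$|I|\le(N+1)\big(F(s-1)+1\big).$$

In each piece $I_j$, choose a window $k_j$ that maximizes $M_k$, and a basis $B_j$ of $U$ among the live examples of $I_j$. By (11),

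$$|\Phi_{k_j}^{B_j}|\le CM_{k_j}.$$

Group the pieces by the basis $B_j$ and the dyadic range of $M_{k_j}$. There are at most $2^nJ$ groups. Consider a group with $N'\ge2$ pieces, basis $B$ and range $[R,2R)$. Apply (12) between its first and last selected windows. This is allowed because $B$ spans all the live examples of $I$. We obtain $(N'-2)R\le\varepsilon+CR$, so $N'\le C$.

Thus $N\le CJ$ and $F(s)\le CJ(F(s-1)+1)$. It follows that $F(r)\le CJ^{r-1}$. ∎

#### C.1.4 Proof of Lemma C.4

Mark the second run with primes, and let $\Delta_k=v_k-v_k'$. For large $k$, both runs have $M_k\le1$. Since $E_k\to\infty$, the exponential terms attain the minima in (5). Therefore

$$\ln(a_{k,i}/a_{k,i}')=-\langle x_i,\Delta_k\rangle+O(1)=-\langle x_i,\Delta_{k+1}\rangle+O(1).$$

So there is $\delta>0$ such that, for all large $k$,

$$|\langle x_i,\Delta_{k+1}\rangle|>\delta\quad\Longrightarrow\quad(a_{k,i}-a_{k,i}')\langle x_i,\Delta_{k+1}\rangle\le0.\tag{13}$$

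Let $\mathcal U$ be the finite family of subspaces spanned by subsets of the examples, including $\{0\}$. Let $\rho>0$ be the smallest nonzero value of $\operatorname{dist}(x_i,U)$ over all $i$ and $U\in\mathcal U$. Choose $0=\lambda_0<\lambda_1<\cdots<\lambda_d$ with $\rho\sqrt{\lambda_{j+1}-\lambda_j}>\sqrt{\lambda_j}+\delta$, and define

$$V(\Delta)=\max_{U\in\mathcal U}\big\{\operatorname{dist}(\Delta,U)^2+\lambda_{\dim U}\big\}\ \ge\ \|\Delta\|^2.$$

Let $U$ attain the maximum at $\Delta_{k+1}$. Put $j=\dim U$, and let $\nu$ be the projection of $\Delta_{k+1}$ onto $U^\perp$. Comparing $U$ with $\{0\}$ gives $\|\Delta_{k+1}-\nu\|\le\sqrt{\lambda_j}$. For $x_i\notin U$, comparing $U$ with $U+\mathbb Rx_i$ gives

$$\frac{\langle\nu,x_i\rangle^2}{\operatorname{dist}(x_i,U)^2}\ge\lambda_{j+1}-\lambda_j,\qquad\text{so}\qquad|\langle\nu,x_i\rangle|>\sqrt{\lambda_j}+\delta.$$

Thus $\langle x_i,\Delta_{k+1}\rangle$ has the sign of $\langle\nu,x_i\rangle$ and exceeds $\delta$ in absolute value. For $x_i\in U$, we have $\langle\nu,x_i\rangle=0$. By (13), $\langle\nu,\Delta_{k+1}-\Delta_k\rangle\le0$. Hence

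$$\|\nu\|^2\le\langle\nu,\Delta_k\rangle\le\|\nu\|\operatorname{dist}(\Delta_k,U).$$

This gives $V(\Delta_{k+1})\le V(\Delta_k)$ for all large $k$, so $\Delta_k$ is bounded. Inside each late window, each run moves by at most $1/2$. ∎

### C.2 Larger Delays (Proofs of Corollary 3.2 and Proposition 3.3)

**Corollary 3.2.** Put $\tilde w_t=w_0+\sum_{s<t}\delta_s$. The increments $\delta_s$ and the sizes $|P_t|$ are bounded, so $D:=\sup_t\|\tilde w_t-w_t\|<\infty$. The sequence $\tilde w_t$ follows (2) with zero delays and step sizes

$$\tilde\eta_{t,i}=\eta_{t,i}\,\frac{g(\langle x_i,w_t\rangle)}{g(\langle x_i,\tilde w_t\rangle)}\in[e^{-D}\eta_{t,i},\ e^D\eta_{t,i}].$$

These satisfy Assumption 3.2 with parameters $e^D\eta$ and $e^{-2D}\kappa$. Theorem 3.1 applies to $\tilde w_t$, and its conclusions pass to $w_t$. ∎

**Proposition 3.3.** Take $\kappa=1$, $c=\gamma^2\varepsilon/36$ and $t_0=t_1=0$. For $k\ge1$, let $\ell_k=\lceil2ct_k+3\varepsilon/\eta\rceil$.

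Condition (W1) is trivial for $k=1$. For $k\ge2$ and $t\ge t_k$,

$$t-\tau_t\ge(1-c)\big((1+2c)t_{k-1}+3\varepsilon/\eta\big)-c/\eta\ge t_{k-1}.$$

Condition (W2) holds because $E_k\ge3\varepsilon$. Since $\eta\le c^2$, we have $c\ell_k\ge1$. Thus $\ell_{k+1}\le(1+2c)\ell_k+1\le(1+3c)\ell_k$, and (W3) holds.

Moreover, $m_0=0$ and $E_1\le4\varepsilon$, so $y_{1,i}\ge-\ln4\ge-D_0$. Lemma C.2 therefore applies with $p=1$, both to the given run and to undelayed GD from the origin with step $\eta$. By Lemma C.4, these two runs stay at bounded distance. The undelayed run tracks $\bar w_t$ by Theorem 3.1. ∎

## D Proofs for Section 4: Beyond the Threshold

Set

$$Q=2d^2,\qquad \zeta=\min\Big\{1,\frac{c}{4(4d\ln Q)^{d-2}}\Big\},\qquad \sigma=\frac{\zeta}{d+2},\qquad \theta=\frac1{d+\sigma}.$$

Since $\theta d<1$, there is a basis $\xi_1,\dots,\xi_d$ of $\mathbb R^d$ with Gram matrix $I-\theta\mathbf 1\mathbf 1^\top$. Our dataset is

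$$x_i=\mu_i\xi_i,\qquad \mu_i=(2d)^{-i}.$$

We describe $w=\sum_ia_i\xi_i$ either by its coefficients $a$ or by its rescaled margins $h_i=\langle\xi_i,w\rangle$. They are related by

$$h=a-\theta\Big(\sum_ja_j\Big)\mathbf 1,\qquad a=a(h):=h+\frac1\sigma\Big(\sum_jh_j\Big)\mathbf 1.$$

A change in $a$ changes $h$ by at most twice as much in the sup norm.

A step of (3) that reads the point $h$ adds the **increment** $(\eta\mu_i\,g(\mu_ih_i))_{i\le d}$ to $a$. Call $h$ an **$A$-point with clearance $\rho$** if $h_i\le-\rho$ for $i\in A$ and $h_i\ge\rho$ for $i\notin A$. Write $\mu_A=\sum_{i\in A}\mu_ie_i$. At such a point,

$$\|\text{increment}-\eta\mu_A\|_\infty\le\eta e^{-\mu_d\rho}.\tag{14}$$

Finally, define

$$H(\Gamma)=(-\Gamma,\Gamma^2,\dots,\Gamma^d),\qquad \Gamma_p=(1+\zeta)^{p/d},\qquad T_p=\lceil\Gamma_p^{2d}\rceil.$$

The point $H(\Gamma)$ is given in $h$-coordinates. Asymptotic notation in this appendix treats $d$, $c$ and $\eta$ as fixed.

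### D.1 Construction of the Delays (Proof of Theorem 4.1)

The first lemma plans a path, and the second brings the iterate to its starting point.

**Lemma D.1.** *Let $\Gamma$ be large and $L=\lfloor\ln\Gamma/(2\ln Q)\rfloor$. There is a finite sequence of waypoints from $H(\Gamma)$ to $H((1+\zeta)^{1/d}\Gamma)$ along which every $a_i$ is nondecreasing. It splits into between $L^{d-2}$ and $dL^{d-2}$ rounds, each starting where the previous one ends. Each round has the following properties, with all clearances equal to $\Gamma$.*

1. *It starts and ends at $\{1\}$-points, and one of its waypoints is a $\varnothing$-point.*
2. *It increases $a_i$ only after visiting a waypoint that is an $\{i\}$-point.*
3. *It increases each $a_i$ by $O(\Gamma^d)$.*

**Lemma D.2.** *For all large $p_0$, some run of (3) satisfies $\|a-a(H(\Gamma_{p_0}))\|_\infty\le2d\eta+1$ at time $T_{p_0}$. It can be chosen either (a) without delays, from a suitable initial point, or (b) with delays, from $w_0=0$.*

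Start with the run from Lemma D.2, for a large $p_0$. For $p\ge p_0$, **phase $p$** consists of the steps $T_p\le t<T_{p+1}$. It follows the path of Lemma D.1 with $\Gamma=\Gamma_p$. Divide the phase into one time slot per round, with slot lengths differing by at most one.

We maintain nominal coefficients $\tilde a$, initially $a(H(\Gamma_{p_0}))$. For each waypoint we record an actual iterate. For the first waypoint of a round, this is the iterate at the start of its slot.

To reach the next waypoint $a^*$, treat each $i$ with $\tilde a_i<a_i^*$ in turn. Repeatedly read the iterate recorded at this round's $\{i\}$-point, adding $\eta\mu_i$ to $\tilde a_i$ each time, until $\tilde a_i\ge a_i^*$. Property 2 guarantees that this iterate has already been recorded. Then record the current iterate for $a^*$. Since the waypoints are nondecreasing, $0\le\tilde a_i-a_i^*\le\eta$ for all $i$ at this moment.

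After the last waypoint, *rest* until the slot ends. That is, repeatedly read the iterate recorded at the $\varnothing$-point, and leave $\tilde a$ unchanged.

**The rounds fit in their slots.** By property 3, a round needs $O(\Gamma_p^d)=O(\sqrt{T_p})$ steps before resting. Its slot has length $\Theta(T_p/\ln^{d-2}T_p)$.

**The actual run follows the plan.** As long as each point read in phase $p$ has its intended type with clearance $\Gamma_p/2$, (14) gives

$$\|a-\tilde a\|_\infty\le2d\eta+1+\sum_{p\ge p_0}\eta T_{p+1}e^{-\mu_d\Gamma_p/2}\le2d\eta+2$$

for large $p_0$. Each recorded or resting iterate is then within $2(2d\eta+\eta+2)\le\Gamma_{p_0}/2$ of its waypoint in every $h$-coordinate. So it has the intended type with clearance $\Gamma_p/2$. By induction on time, these statements hold throughout the run.

**The delays are small.** Every step reads an iterate from its own slot. Since $L=(1+o(1))\ln T_p/(4d\ln Q)$, the delays in phase $p$ are at most

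$$\frac{T_{p+1}-T_p}{L^{d-2}}+1\le(3\zeta+o(1))(4d\ln Q)^{d-2}\frac{T_p}{\ln^{d-2}T_p}\le\frac{c\,T_p}{\ln^{d-2}T_p}.$$

The function $t/\ln^{d-2}t$ is eventually increasing, so the required bound holds for $t\ge T_{p_0}$. In case (a), all earlier delays are zero.

**Almost every iterate misclassifies $x_1$.** In phase $p$ we have $t\le5\Gamma_p^{2d}$. A resting iterate therefore satisfies

$$\langle x_1,w_t\rangle\le-\frac{\mu_1\Gamma_p}2\le-\frac{t^{1/(2d)}}{8d}.$$

Phase $p$ has $O(\sqrt{T_p}\ln^{d-2}T_p)$ other steps. Summing over the geometrically growing $T_p$ proves the theorem. ∎

#### D.1.1 Proof of Lemma D.1

Call $h\to h'$ a **$k$-move of size $D$** if

$$h_i'\ge h_i-D\ \ (i\le k),\qquad h_i'=h_i-D\ \ (i>k),\qquad \sum_i(h_i'-h_i)=\sigma D.\tag{15}$$

In this case $a_i(h')-a_i(h)=h_i'-h_i+D$. So a $k$-move decreases no coefficient, and it changes only $a_1,\dots,a_k$.

Call $h$ **admissible** if $h_1=-\Gamma$ and $\frac12\Gamma^i\le h_i\le\Gamma^{i+1/2}$ for $2\le i\le d$. Then $|h_i|/h_{i+1}\le2\Gamma^{-1/2}$. The $o(1)$ terms below are uniform as $\Gamma\to\infty$.

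**A round of depth $k\in[2:d]$.** Start at an admissible point $P^0=h$. For $j\in[0:k-1]$, put $D_j=h_{j+1}+\Gamma$, so that $D_0=0$. For $j\in[1:k-1]$, define $P^j$ by

$$P_i^j=\Gamma\ \ (i<j),\qquad P_i^j=h_i-D_j\ \ (i>j),\qquad \sum_iP_i^j=\sum_ih_i+\sigma D_j.$$

The remaining coordinate is

$$P_j^j=\sum_{i\le j}h_i+(d-j+\sigma)D_j-(j-1)\Gamma=(d-j+\sigma+o(1))\,h_{j+1}.\tag{16}$$

Thus $P^j$ is a $\{j+1\}$-point with clearance $\Gamma$.

The transition $P^{j-1}\to P^j$ is a $j$-move of size $D=D_j-D_{j-1}=(1+o(1))h_{j+1}$. The equalities in (15) hold by definition. For $i\le j$, we have $P_i^{j-1}=O(|h_j|)$, so $P_i^{j-1}-D<0<P_i^j$.

We insert $(P^0+P^1)/2$ as an extra waypoint. All its coordinates are at least $(\frac12-o(1))h_2$, so it is a $\varnothing$-point.

The round ends at a point $h'$, defined as follows.

- **If $k<d$,** put $D_k=(d+2)h_k$. Set $h_i'=H_i(\Gamma)$ for $i<k$ and $h_i'=h_i-D_k$ for $i>k$. Determine $h_k'$ by $\sum_i(h_i'-h_i)=\sigma D_k$. Then
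$$h_k'=\big(1+(d-k+\sigma)(d+2)+o(1)\big)h_k\in[h_k,\,Qh_k].\tag{17}$$
- **If $k=d$,** we use the round only when $h_d=(1+o(1))\Gamma^d$. Set $h'=H((1+\zeta)^{1/d}\Gamma)$ and $D_d=\sum_i(h_i'-h_i)/\sigma$. Since $\zeta/\sigma=d+2$, we have $D_d=(d+2+o(1))h_d$.

In both cases $P^{k-1}\to h'$ is a $k$-move of size $D=D_k-D_{k-1}=(d+1+o(1))h_k$. The equalities again hold by definition. For $i\le k$, (16) gives $P_i^{k-1}\le(d+o(1))h_k$, so

$$P_i^{k-1}-D\le-(1-o(1))h_k<-2\Gamma\le h_i'.$$

Each $j$-move comes after $P^0,\dots,P^{j-1}$, which proves property 2. The coefficients increase by $(d+\sigma)D_k=O(\Gamma^d)$ in total, which proves property 3.

**The order of the rounds.** Let $\pi_1$ be the empty list. For $2\le k<d$, let $\pi_k$ consist of $L$ copies of the list $(\pi_{k-1},k)$. Starting from $H(\Gamma)$, perform rounds with the depths listed in $(\pi_{d-1},d)$. Their number is $1+L+\dots+L^{d-2}$.

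We check by induction that every round starts at an admissible point. Rounds of depth less than $d$ end with $h_1=-\Gamma$. Now fix $2\le k\le d$.

The coordinate $h_k$ starts at $\Gamma^k$. Before the final round, each round of depth greater than $k$ resets it to $\Gamma^k$. Between resets there are at most $L$ rounds of depth $k$, and rounds of smaller depth only decrease it. By (17), $h_k\le Q^L\Gamma^k\le\Gamma^{k+1/2}$.

Rounds of depth $k$ do not decrease $h_k$. Each round of smaller depth decreases it by at most $(d+2)\Gamma^{k-1/2}$. There are at most $dL^{d-2}$ such rounds, so $h_k\ge(1-o(1))\Gamma^k$.

This proves admissibility, and with it property 1. It also gives $h_d=(1-o(1))\Gamma^d$ before the final round, as that round requires. ∎

#### D.1.2 Proof of Lemma D.2

Write $\Gamma=\Gamma_{p_0}$, $T=T_{p_0}$ and $a^*=a(H(\Gamma))$.

**(a)** Start at $a^*-\eta\mu_1Te_1$. Decreasing $a_1$ decreases $h_1$ and increases every other $h_i$. So the segment from the starting point to $a^*$ consists of $\{1\}$-points with clearance $\Gamma$. By (14) and induction, the undelayed iterate at time $t\le T$ is within $\eta Te^{-\mu_d\Gamma/2}\le1$ of $a^*-\eta\mu_1(T-t)e_1$ in the sup norm.

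**(b)** Call a vector *attainable* if every finite run from the origin can be extended to contain an iterate whose increment approximates that vector to any prescribed accuracy. The increment at the origin is $\frac\eta2\mu_{[1:d]}$, so this vector is attainable.

We use the following rule. Suppose $a^\circ$ is a nonnegative combination of attainable vectors, and none of its $h$-coordinates is zero. Let $A$ index the negative ones. Then $\eta\mu_A$ is attainable.

To see this, first obtain iterates whose increments approximate the vectors in the combination to accuracy $\epsilon$. Read each one $\lfloor\lambda s\rfloor$ times, where $s$ is its coefficient in the combination. We arrive at $\lambda(a^\circ+O(\epsilon))+O(1)$. For a small fixed $\epsilon$ and $\lambda\to\infty$, this is an $A$-point whose clearance tends to infinity. The rule now follows from (14).

Let $\beta=1/(2d)$. If $a^\circ\in[0,1]^d$ has an entry equal to one, then

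$$\beta<\theta\sum_ia_i^\circ<1.\tag{18}$$

Take $a^\circ=(1,\dots,1,\beta,\dots,\beta^{d-k})$ with $k$ ones, where $1\le k<d$. The ratios $a_i^\circ/\mu_i$ are nondecreasing in $i$, and constant for $i\ge k$. So $a^\circ$ is a nonnegative combination of $\mu_{[1:d]},\dots,\mu_{[k:d]}$. By (18), its negative $h$-coordinates are those in $[k+1:d]$. Induction on $k$ shows that $\eta\mu_{[k:d]}$ is attainable for every $k\in[2:d]$.

Next take $a^\circ=\mathbf 1-(1-\beta)e_i$. Its ratios $a_j^\circ/\mu_j$ are again nondecreasing, and only its $i$-th $h$-coordinate is negative. Hence every $\eta\mu_ie_i$ is attainable.

Fix a finite run, independent of $p_0$, that contains iterates with increments close to these $d$ vectors. Choose the approximation so that the positive vectors $\mathbf 1/(2\sigma)$ and $e_d+\mathbf 1/(2\sigma)$ lie in the interior of the cone generated by those increments.

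We have $a^*/\Gamma^d\to e_d+\mathbf 1/\sigma$ as $p_0\to\infty$. So, for large $p_0$, nonnegative combinations of the increments lead first to $\Gamma^d\mathbf 1/(2\sigma)$ and then to $a^*$. Rounding the $2d$ coefficients down causes an error of at most $2d\eta$ in the sup norm. The two legs take $O(\Gamma^d)=o(T)$ steps.

At the end of the first leg, every $h_i$ equals $\theta\Gamma^d/2+O(1)\ge\Gamma$. After the second leg, read that iterate until time $T$. By (14), this adds an error of at most $\eta Te^{-\mu_d\Gamma}\le1$. ∎
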